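\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{prob}{Problem}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\Noise}{\mathcal{N}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\ee}{\mathbb{E}}
\DeclareMathOperator{\Trace}{trace}

\title{A Short Proof of Optimality for Decentralized\\
State-Feedback Control with Sparsity and Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lamperski and Lessard solved the finite-horizon linear quadratic state-feedback problem in which one directed graph fixes the delays and sparsity of both plant and controller. We give a short, self-contained proof of their theorem. One telescoping sum shows that, in the bilinear form defined by the cost, the trajectory of their controller has the same pairing with every feasible trajectory of finite cost. Optimality among all measurable policies, uniqueness of the optimal inputs, and the optimal cost follow together. The proof uses neither dynamic programming nor the Ho--Chu linearity theorem. The initial states and disturbances must be independent across nodes and time, with zero mean and finite variance, but they need not be Gaussian.
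\end{abstract}

\section{Introduction}\label{sec:intro}

When controllers act on different information, a linear quadratic Gaussian problem need not have a linear solution~\cite{wit}. Partially nested problems are an exception~\cite{hochu}, and several of them have been solved explicitly. For state feedback, sparsity constraints were treated by Shah and Parrilo~\cite{shah} and by Swigart and Lall~\cite{swigart}, and delays by Lamperski and Doyle~\cite{ld}. Lamperski and Lessard~\cite[Theorem~2]{ll} then solved the combined problem, using Riccati recursions indexed by an \emph{information graph}. Three styles of argument are relevant to their theorem.

\paragraph{Dynamic programming:}
The proof in~\cite{ll} first restricts attention to linear policies, by the theorem of Ho and Chu~\cite{hochu}. It then splits the trajectory of an arbitrary linear policy into independent parts and shows that the cost-to-go splits accordingly. This is the only proof of the general theorem that we know of. Later work on learning, such as~\cite{ye}, quotes the solution from~\cite{ll}.

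\paragraph{Column-wise synthesis:}
In system level synthesis, the response to each disturbance is optimized separately. This gives Riccati solutions to related infinite-horizon problems with locality and delay constraints~\cite{ywa,ky}. The optimization there is over linear controllers.

\paragraph{Direct arguments:}
Afshari and Mahajan~\cite{am} allow nonlinear policies and non-Gaussian noise in a network with one major agent and several minor agents. They split an arbitrary policy using common information and complete squares. Costate methods have also been applied to decentralized problems, for example with two controllers in~\cite{liang}.

\medskip
This paper proves the theorem of~\cite{ll} by a direct argument in which the competing policy is never decomposed. The observation is that \emph{the proposed controller satisfies the centralized optimality conditions at each node, up to an error made only of disturbances that the node has not seen}. No policy, linear or otherwise, can exploit such an error. The smallest network with both kinds of constraint already shows this.

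\begin{exmp}\label{ex:two}
There are two nodes and one edge $1\to2$, which has a delay of one timestep. At time $t$, node~1 knows $x^1_{0:t}$, and node~2 knows $x^1_{0:t-1}$ and $x^2_{0:t}$.
\end{exmp}

The controller, the information graph and the cost formula are those of~\cite{ll}, which builds on~\cite{ld}. Certifying the optimum of a convex team by stationarity is Radner's idea~\cite{radner}. Expressing information constraints as orthogonality between inputs and disturbances appears in Rantzer~\cite{rantzer}. Our contribution is to observe that the recursion of~\cite{ll} supplies an explicit costate for which this certificate can be checked in a few lines. No result from these papers is assumed.

Section~\ref{sec:example} illustrates the idea on Example~\ref{ex:two}. Sections~\ref{sec:problem} and~\ref{sec:main} state the problem and the theorem, and Sections~\ref{sec:relation} and~\ref{sec:limits} discuss the original proof and the limits of ours. The proof is in Section~\ref{sec:proof}, and it relies only on Sections~\ref{sec:problem} and~\ref{sec:main}.

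\section{Solution to Example~\ref{ex:two}}\label{sec:example}

Begin with a single timestep. Node $i$ sees only a scalar $x^i$ and chooses a scalar $u^i$. Let $x^1,x^2$ be independent with zero mean and finite variance, and take the cost
\[
J(u)=\ee\bigl((x^1+x^2+u^1+u^2)^2+(u^1)^2+(u^2)^2\bigr).
\]
If each node ignores the other, it chooses $u^{*i}=-x^i/2$. The gradient of the integrand with respect to $(u^1,u^2)$ is then $(x^2,x^1)$. This is not zero, so a centralized controller could do better. But a feasible change in $u^1$ is a function of $x^1$, and so is uncorrelated with $x^2$. The same holds with the nodes exchanged. The first-order change in $J$ therefore vanishes, and $u^*$ is optimal by convexity.

Over a longer horizon, the controller of~\cite{ll} writes the state as a sum of three parts $\zeta_t^r$, where $r$ is the set of nodes that know that part. Each part leaves an error in the centralized optimality conditions. We will see that the Riccati recursion produces the zeros in the following table.
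\[
\begin{array}{c|c|cc}
\text{part} & \text{linear in} & \text{error at node 1} & \text{error at node 2}\\ \hline
\rule{0pt}{2.8ex}\zeta_t^{\{1\}} & w^1_{t-1} & 0 & *\\
\zeta_t^{\{1,2\}} & w^1_{t-2},\,w^1_{t-3},\dots & 0 & 0\\
\zeta_t^{\{2\}} & w^2_{t-1},\,w^2_{t-2},\dots & * & 0
\end{array}
\]
Each starred entry is built from disturbances that have not reached the node in its column. As in the one-step problem, it contributes nothing in expectation.

\section{Problem statement: the general case}\label{sec:problem}

The \emph{network graph} is a directed graph on $\V=\{1,\dots,n\}$ whose edges carry delay $0$ or $1$. Let $D^{ij}$ be the least total delay of a path from $j$ to $i$, with $D^{ii}=0$, and $D^{ij}=\infty$ if there is no path. Concatenating paths gives the triangle inequality $D^{i\ell}\le D^{ij}+D^{j\ell}$.

Vectors and matrices are partitioned into blocks indexed by $\V$. For $r,s\subset\V$, we write $M^{sr}$ for the submatrix of $M$ with block rows in $s$ and block columns in $r$. Likewise, $I^{s,r}$ is a submatrix of the identity. Block sizes may depend on time.

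\begin{prob}\label{prob:main}
The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=A_tx_t+B_tu_t+w_t\quad(0\le t<T),
\qquad A_t^{ij}=0,\ B_t^{ij}=0\ \text{ if } D^{ij}>1 .
\end{equation}
Put $w_{-1}=x_0$. The vectors $w_t^i$, for $i\in\V$ and $-1\le t<T$, are mutually independent, with zero mean and finite covariance $W_t^i$. A \emph{policy} $\gamma$ is a family of measurable maps
\[
u_t^i=\gamma_t^i(\Info_t^i),\qquad
\Info_t^i=\{x_k^j: j\in\V,\ 0\le k\le t-D^{ij}\}.
\]
It determines a trajectory $z=(x_{0:T},u_{0:T-1})$. Writing $z_t$ for the column vector $(x_t,u_t)$, we seek to minimize
\[
J(\gamma)=\ee\Biggl(\sum_{t=0}^{T-1}z_t^\tp H_tz_t+x_T^\tp Q_fx_T\Biggr),
\qquad
H_t=\bmat{Q_t&S_t\\S_t^\tp&R_t}\ge0,\quad R_t>0,\quad Q_f\ge0 .
\]
\end{prob}

This is Problem~1 of~\cite{ll} without the Gaussian assumption. The initial covariance called $\Sigma_0^i$ there is $W_{-1}^i$ here. On square-integrable sequences, the cost defines the symmetric positive semidefinite bilinear form
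\[
\langle z,\tilde z\rangle
=\ee\Biggl(\sum_{t=0}^{T-1}z_t^\tp H_t\tilde z_t+x_T^\tp Q_f\tilde x_T\Biggr).
\]

\section{Main result}\label{sec:main}

Let $s_k^j=\{i\in\V:D^{ij}\le k\}$. The \emph{information graph} has node set $\U=\{s_k^j:j\in\V,\ k\ge0\}$ and edges $s_k^j\to s_{k+1}^j$. We write $w^j\to s$ when $s=s_0^j$. Each $r\in\U$ has exactly one successor, namely
\begin{equation}\label{eq:succ}
r^+=\{i\in\V:D^{i\ell}\le1\text{ for some }\ell\in r\}.
\end{equation}
Indeed, if $r=s_k^j$, the triangle inequality gives $r\subset r^+\subset s_{k+1}^j$. If $D^{ij}=k+1$, then taking $\ell$ to be the tail of the last delayed edge on a shortest path from $j$ to $i$ shows that $i\in r^+$.

\begin{thm}\label{thm:main}
Consider Problem~\ref{prob:main}. For $r\in\U$ and $s=r^+$, set $X_T^r=Q_f^{rr}$ and
\begin{equation}\label{eq:riccati}
\begin{aligned}
\Omega_t^r&=R_t^{rr}+(B_t^{sr})^\tp X_{t+1}^sB_t^{sr},\\
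K_t^r&=-(\Omega_t^r)^{-1}\bigl(S_t^{rr}+(A_t^{sr})^\tp X_{t+1}^sB_t^{sr}\bigr)^\tp,\\
X_t^r&=Q_t^{rr}+(A_t^{sr})^\tp X_{t+1}^sA_t^{sr}-(K_t^r)^\tp\Omega_t^rK_t^r .
\end{aligned}
\end{equation}
Define inputs $u^*$ by
\begin{equation}\label{eq:controller}
\begin{aligned}
\zeta_0^s&=\sum_{w^j\to s}I^{s,\{j\}}x_0^j,\\
\zeta_{t+1}^s&=\sum_{r\to s}(A_t^{sr}+B_t^{sr}K_t^r)\zeta_t^r+\sum_{w^j\to s}I^{s,\{j\}}w_t^j,\\
u_t^{*i}&=\sum_{r\ni i}I^{\{i\},r}K_t^r\zeta_t^r .
\end{aligned}
\end{equation}
These inputs are generated by a linear policy $\gamma^*$, which is optimal among all policies. Every optimal policy generates the same inputs almost surely. The optimal cost is
\begin{equation}\label{eq:value}
V_0=\sum_{t=0}^Tv_t,\qquad
v_t=\sum_{j\in\V}\Trace\Bigl(\bigl(X_t^{s_0^j}\bigr)^{\{j\},\{j\}}\,W_{t-1}^j\Bigr).
\end{equation}
Moreover, if $z^*$ is the trajectory of $\gamma^*$, and $z$ is that of any policy $\gamma$ of finite cost, then
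\begin{equation}\label{eq:gap}
J(\gamma)-V_0=\langle z-z^*,\,z-z^*\rangle .
\end{equation}
\end{thm}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

For Gaussian noise, the statements up to~\eqref{eq:value} are Theorem~2 of~\cite{ll} together with the uniqueness proved there.

\section{Relation to the existing proof}\label{sec:relation}

The proof in~\cite{ll} has five stages:
\begin{enumerate}
\itemsep=0pt
\item verify partial nestedness, and obtain existence, uniqueness and linearity from~\cite{hochu};
\item pass from state feedback to disturbance feedback;
\item partition the noise history into recursively defined label sets;
\item decompose the state and input of every linear policy along that partition;
\item run a dynamic program over policies, solving each step by a relaxation that is then shown to be tight.
\end{enumerate}
We keep the second stage, a standard reduction going back to~\cite{hochu}, and prove it as Lemma~\ref{lem:feedback}. The third and fourth stages are needed only for the one trajectory defined by~\eqref{eq:controller}, where they can be read off from the recursion. The first and fifth stages are both replaced by the telescoping sum in Lemma~\ref{lem:pairing}. Since the Ho--Chu theorem is no longer invoked, its Gaussian hypothesis is no longer needed.

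\section{Limitations}\label{sec:limits}

\paragraph{Verification.}
The proof checks a controller that is given in advance. We do not revisit the message-passing implementation or the infinite-horizon limit, which are derived from the main theorem in~\cite{ll}.

\paragraph{Correlated noise and output feedback.}
The argument needs the disturbances that a node has not seen to be independent of those it has seen. It also needs exact state measurements, in order to recover the disturbances. It therefore says nothing about correlated noise or noisy outputs. For correlated noise in networks with unit delays, see~\cite{wxh}.

\section{Proof of the main result}\label{sec:proof}

\subsection{The candidate trajectory}

For $r\in\U$ and $s=r^+$, let
\[
\Gamma_t^r=\bmat{Q_t^{rr}&S_t^{rr}\\(S_t^{rr})^\tp&R_t^{rr}}
+\bmat{A_t^{sr}&B_t^{sr}}^\tp X_{t+1}^s\bmat{A_t^{sr}&B_t^{sr}}.
\]
If $X_{t+1}^s\ge0$, then $\Gamma_t^r\ge0$, its lower right block is $\Omega_t^r>0$, and the Schur complement of that block is $X_t^r\ge0$. So~\eqref{eq:riccati} is well defined, and it can be written as
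\begin{equation}\label{eq:linear}
\Gamma_t^r\bmat{I\\K_t^r}=\bmat{X_t^r\\0}.
\end{equation}

From now on, pad $\zeta_t^r$, $K_t^r$ and $X_t^r$ with zero blocks to full size, and write $\bar w_t^j$ for $w_t^j$ padded in the same way. By~\eqref{eq:plant} and~\eqref{eq:succ}, $A_t$ and $B_t$ map vectors supported on $r$ to vectors supported on $r^+$. The update in~\eqref{eq:controller} thus becomes
\begin{equation}\label{eq:padded}
\zeta_{t+1}^s=\sum_{r\to s}y_t^r+\sum_{w^j\to s}\bar w_t^j,
\qquad\text{where } y_t^r=(A_t+B_tK_t^r)\zeta_t^r .
\end{equation}
Summing over $s$ shows that $x_t^*=\sum_r\zeta_t^r$ and $u_t^*=\sum_rK_t^r\zeta_t^r$ satisfy~\eqref{eq:plant}, with $x_0^*=x_0$. Call this trajectory $z^*$. It is linear in the disturbances, and hence square integrable.

The disturbances that have reached node $i$ by time $t$ are
\[
\Noise_t^i=\{w_{k-1}^j:j\in\V,\ 0\le k\le t-D^{ij}\}.
\]
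In~\eqref{eq:controller}, the disturbance $w_{k-1}^j$ enters the information graph at $s_0^j$ at time $k$, and then moves along one edge per timestep. At time $t\ge k$ it therefore contributes only to $\zeta_t^r$ with $r=s_{t-k}^j$. This $r$ contains $i$ exactly when $w_{k-1}^j\in\Noise_t^i$. Hence
\begin{equation}\label{eq:seen}
\zeta_t^r\text{ is linear in the disturbances }
\begin{cases}
\text{in }\Noise_t^i&\text{if }i\in r,\\
\text{outside }\Noise_t^i&\text{if }i\notin r.
\end{cases}
\end{equation}

\subsection{Disturbance feedback}

\begin{lem}\label{lem:feedback}
\textup{(a)} Under any policy, $x_t^i$ and $u_t^i$ are measurable functions of $\Noise_t^i$.
\textup{(b)} The trajectory $z^*$ is generated by a linear policy $\gamma^*$.
\end{lem}

\begin{proof}
If $k\le t-D^{ij}$, the triangle inequality gives $\Noise_k^j\subset\Noise_t^i$ and $\Info_k^j\subset\Info_t^i$. Both parts follow by induction on $t$, for all nodes at once, from these inclusions and
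\begin{equation}\label{eq:local}
x_t^i-w_{t-1}^i=\sum_{j:\,D^{ij}\le1}\bigl(A_{t-1}^{ij}x_{t-1}^j+B_{t-1}^{ij}u_{t-1}^j\bigr),
\end{equation}
where the right side is read as zero at $t=0$.

(a) By induction, the $j$th term in~\eqref{eq:local} is a function of $\Noise_{t-1}^j\subset\Noise_t^i$. So $x_t^i$ is a function of $\Noise_t^i$, for every $i$. Each argument $x_k^j$ of $\gamma_t^i$ is then a function of $\Noise_k^j\subset\Noise_t^i$, so $u_t^i$ is a function of $\Noise_t^i$ too.

(b) We show that along $z^*$, both $w_{t-1}^i$ and $u_t^{*i}$ are linear in $\Info_t^i$. By induction, the $j$th term in~\eqref{eq:local} is linear in $\Info_{t-1}^j\subset\Info_t^i$. So $w_{t-1}^i$ is linear in $\Info_t^i$, for every $i$. By~\eqref{eq:controller} and~\eqref{eq:seen}, $u_t^{*i}$ is linear in the vectors $w_{k-1}^j\in\Noise_t^i$, each of which is linear in $\Info_k^j\subset\Info_t^i$. This gives linear maps with $u_t^{*i}=\gamma_t^{*i}(\Info_t^i)$. A policy and~\eqref{eq:plant} determine the trajectory, so $\gamma^*$ generates $z^*$.
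\end{proof}

\subsection{The pairing identity}

\begin{lem}\label{lem:pairing}
If the trajectory $z$ of a policy is square integrable, then $\langle z,z^*\rangle=V_0$.
\end{lem}

\begin{proof}
For $t<T$ and $r\in\U$, consider the error
\[
e_t^r=H_t\bmat{\zeta_t^r\\K_t^r\zeta_t^r}
+\bmat{A_t&B_t}^\tp X_{t+1}^{r^+}y_t^r-\bmat{X_t^r\zeta_t^r\\0}.
\]
Like $z_t$, it has a state block and an input block at each node $i$. If $i\in r$, these blocks are zero, by~\eqref{eq:linear} applied to $\zeta_t^r$. If $i\notin r$, they are linear in $\zeta_t^r$, so by~\eqref{eq:seen} and Lemma~\ref{lem:feedback}(a) they have zero mean and are independent of $(x_t^i,u_t^i)$. Therefore $\ee z_t^\tp e_t^r=0$.

Define the costate $\lambda_t=\sum_rX_t^r\zeta_t^r$, and let $\mu_t=\sum_rX_{t+1}^{r^+}y_t^r$. Summing $\ee z_t^\tp e_t^r=0$ over $r$ gives
\begin{equation}\label{eq:stage}
\ee z_t^\tp H_tz_t^*=\ee x_t^\tp\lambda_t-\ee(A_tx_t+B_tu_t)^\tp\mu_t .
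\end{equation}
By~\eqref{eq:plant} and~\eqref{eq:padded},
\[
x_{t+1}=(A_tx_t+B_tu_t)+\sum_j\bar w_t^j,
\qquad
\lambda_{t+1}=\mu_t+\sum_jX_{t+1}^{s_0^j}\bar w_t^j .
\]
The vectors $\bar w_t^j$ have zero mean and are independent of one another and of $(z_t,\mu_t)$. Hence $\ee x_{t+1}^\tp\lambda_{t+1}=\ee(A_tx_t+B_tu_t)^\tp\mu_t+v_{t+1}$, and likewise $\ee x_0^\tp\lambda_0=v_0$. So~\eqref{eq:stage} becomes
\begin{equation}\label{eq:telescope}
\ee z_t^\tp H_tz_t^*=\ee x_t^\tp\lambda_t-\ee x_{t+1}^\tp\lambda_{t+1}+v_{t+1}.
\end{equation}
At the final time, the error $(Q_f-X_T^r)\zeta_T^r$ is again zero at nodes $i\in r$ and linear in $\zeta_T^r$ elsewhere. As above, this gives $\ee x_T^\tp Q_fx_T^*=\ee x_T^\tp\lambda_T$. Adding this to the sum of~\eqref{eq:telescope} over $0\le t<T$ yields $\langle z,z^*\rangle=v_0+\dots+v_T$.
\end{proof}

\subsection{Optimality}

By Lemma~\ref{lem:feedback}(b), we may take $z=z^*$ in Lemma~\ref{lem:pairing}. Thus $J(\gamma^*)=\langle z^*,z^*\rangle=V_0$.

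Now let $\gamma$ be any policy of finite cost, with trajectory $z$. Since $H_t\ge0$, we have $Q_t\ge S_tR_t^{-1}S_t^\tp$, and so
\[
z_t^\tp H_tz_t\ge(u_t+R_t^{-1}S_t^\tp x_t)^\tp R_t\,(u_t+R_t^{-1}S_t^\tp x_t).
\]
The left side has finite expectation and $R_t>0$. So if $x_t$ is square integrable, then so is $u_t$, and hence so is $x_{t+1}$. By induction Lemma~\ref{lem:pairing} applies to $z$, and
\[
0\le\langle z-z^*,z-z^*\rangle
=\langle z,z\rangle-2\langle z,z^*\rangle+\langle z^*,z^*\rangle
=J(\gamma)-V_0 .
\]
This proves~\eqref{eq:gap} and the optimality of $\gamma^*$.

Finally, if $J(\gamma)=V_0$, then $(z_t-z_t^*)^\tp H_t(z_t-z_t^*)=0$ almost surely for each $t$. Because $R_t>0$, the equality $x_t=x_t^*$ then forces $u_t=u_t^*$, and hence $x_{t+1}=x_{t+1}^*$. Since $x_0=x_0^*$, we conclude that $z=z^*$ almost surely. Theorem~\ref{thm:main} is proved.\qed

\section{Conclusion}

Written as~\eqref{eq:linear}, the Riccati recursion of Lamperski and Lessard says that each part of the state meets the centralized optimality conditions at the nodes that know it. Independence of the disturbances takes care of all the other nodes. Summing over time gives one identity, from which the optimality of their controller, its uniqueness and its cost all follow.

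\end{document}
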